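\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\w}{\mathsf{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title[A short proof of the LDP for zero-sum games]{A short proof of the large deviation principle for descent-ascent particle dynamics in zero-sum games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Large deviations; zero-sum games; interacting particle system; relative entropy}

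\begin{abstract}
Mixed equilibria of continuous zero-sum games can be sought by running two interacting populations of Langevin particles. Nilsson and Nyquist showed that the empirical measure of this system satisfies a large deviation principle, with a rate function of control type on path space and one of Dawson--G\"artner type for the flow of marginals. We give a short proof of both statements from Sanov's theorem and basic stochastic calculus. A matching argument handles the initial positions. The drift of each particle is a gradient once the population is frozen, and this reduces the comparison of the two rate functions to a calculation with the heat kernel.
\end{abstract}

\maketitle

\section{Introduction}

Many problems in machine learning, among them the training of generative adversarial networks, take the form of a zero-sum game whose payoff is not convex-concave. Such a game need not have a pure equilibrium, which has led to algorithms that search for mixed equilibria instead \cite{HLC19,DEJ20}. In the Langevin descent-ascent method of \cite{DEJ20}, each mixed strategy is represented by $n$ diffusing particles. One then wants to know how likely the particles are to stray from their mean-field limit.

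Nilsson and Nyquist \cite{NN22} answer this with a large deviation principle (LDP) in two forms. They obtain the first, on path space, from the general theorem of Budhiraja, Dupuis and Fischer \cite{BDF12}, whose proof is a weak convergence analysis of controlled particle systems. The second concerns the flow of marginals and has the rate function of Dawson and G\"artner \cite{DG87}. For the passage between the two they give a formal calculation and refer to Bezemek and Spiliopoulos \cite{BS23}, whose rigorous argument uses a mimicking theorem for It\^o processes.

For additive noise, the shortest route we know to a path-space LDP is that of Tanaka \cite{Tan84}, developed further in \cite{Fis14,CDFM20,BCGL20}. The empirical measure is a continuous function of the empirical measure of the inputs, so the contraction principle applies. We take this route too, but it leaves two substantial parts of the theorem of \cite{NN22} unproved. First, the initial positions are only assumed to have a convergent empirical measure, so the inputs are not i.i.d. This is usually dealt with by proving an extension of Sanov's theorem; see \cite[Section 3]{DG87} and \cite[Appendix A]{PRV13}. Second, the rate functions must be identified. Here the main difficulty is to realise a given flow of marginals by a process of the right cost \cite{DG87,Fol88,CL94,CL95,BS23}.

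In this note we shorten both parts. For the first, we match the initial positions with an i.i.d.\ sample, after which the ordinary Sanov theorem suffices. For the second, we observe that in a zero-sum game the drift is a gradient when its measure argument is frozen. By Pythagoras' theorem, the difference between the two rate functions is then independent of the payoff, and we may set the payoff to zero. What remains is an explicit calculation with the heat kernel and a minimisation in finite dimensions. We need no limit theory for controlled particle systems, no mimicking or superposition theorem, and no theory of parabolic equations with variable coefficients.

Apart from these two reductions the ideas are classical, and we prove what we use of them. Step 1 of the proof is Tanaka's argument. Step 2 is F\"ollmer's entropy formula \cite{Fol88}, proved by L\'eonard's method \cite{Leo12}. Couplings by optimal permutations, as in Step 3, were used by Trashorras \cite{Tra08} for symmetrised empirical measures. The role of gradient drifts in entropy minimisation, which lies behind Step 4, is known from \cite{Fol88,CL94}. Step 5 is an elementary, driftless version of the duality in \cite{DG87,CL95}.

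\subsection*{Notation}
For a separable Banach space $E$, let $\calP(E)$ be the set of Borel probability measures on $E$, with the metric
\[
\w(\mu,\nu)=\inf\big\{\bE[\|V-V'\|\wedge1] : V\sim\mu,\ V'\sim\nu\big\}.
\]
This metric is complete and induces weak convergence, and empirical measures are dense \cite[Chapter 6]{Vil09}. For two empirical measures of $n$ points each, the infimum is attained by a permutation of the points (Birkhoff's theorem). We write $\ip{\zeta}{f}$ for the action of a measure or distribution $\zeta$ on a function $f$.

Relative entropy is denoted by $H(\cdot|\cdot)$. It does not increase when both measures are pushed forward by the same map, and
\begin{equation}\label{eq:ent}
\bE_P[G]\le H(P|R)+\log\bE_R[e^G]
\end{equation}
whenever $G$ is nonnegative or $P$-integrable \cite{DE97}.

All LDPs have speed $n$, and a rate function is \emph{good} if its sublevel sets are compact. We use two results on large deviations \cite[Theorems 6.2.10 and 4.2.1]{DZ98}. By \emph{Sanov's theorem}, the empirical measures of i.i.d.\ samples from $R\in\calP(E)$ satisfy the LDP with good rate function $H(\cdot|R)$. By the \emph{contraction principle}, a continuous map $\Psi$ takes an LDP with good rate function $J$ to one with good rate function $y\mapsto\inf\{J(x):\Psi(x)=y\}$.

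\section{Definitions and particle model}

Let $\calZ=\bR^{d_x}\times\bR^{d_y}$ and let $l:\calZ\to\bR$ be the loss of a game in which one player minimises over $x$ and the other maximises over $y$. Fix $\beta,T>0$ and put $\sigma=\sqrt{2/\beta}$. The Langevin descent-ascent dynamics is, for $i=1,\dots,n$,
\begin{align*}
dX^i_t&=-\frac1n\sum_{j=1}^n\nabla_xl(X^i_t,Y^j_t)\,dt+\sigma\,dW^{i,x}_t,\\
dY^i_t&=\frac1n\sum_{j=1}^n\nabla_yl(X^j_t,Y^i_t)\,dt+\sigma\,dW^{i,y}_t,
\end{align*}
where the $W^i=(W^{i,x},W^{i,y})$ are independent Wiener processes in $\calZ$.

Equip $\calS=C([0,T]:\calZ)$ with the supremum norm, and write $Q_t$ for the time-$t$ marginal of $Q\in\calP(\calS)$. With $Z^i=(X^i,Y^i)$ and $\gamma^n=\frac1n\sum_i\delta_{Z^i}\in\calP(\calS)$, the dynamics reads
\begin{equation}\label{eq:IPS}
Z^i_t=z^n_i+\int_0^tb(Z^i_s,\gamma^n_s)\,ds+\sigma W^i_t,
\end{equation}
where $z^n_1,\dots,z^n_n$ are the initial positions and
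\[
b\big((x,y),\eta\big)=\int_\calZ\big(-\nabla_xl(x,y'),\,\nabla_yl(x',y)\big)\,\eta(dx',dy').
\]
Although the players have opposite aims, for fixed $\eta$ this drift is a gradient:
\begin{equation}\label{eq:grad}
b(\cdot,\eta)=\nabla U_\eta,\qquad U_\eta(x,y)=\int_\calZ\big(l(x',y)-l(x,y')\big)\,\eta(dx',dy').
\end{equation}
As in \cite{BDF12}, the initial positions are deterministic. Randomly sampled initial positions are treated in Corollary \ref{cor:iid}.

\section{The LDP and its two rate functions}

We work under the assumption made in \cite{NN22}.

\begin{assumption}\label{ass}
The function $l$ is bounded and has a bounded, Lipschitz gradient.
\end{assumption}

The integrand defining $b$ is then bounded and Lipschitz, so for some constant $K$,
\begin{equation}\label{eq:lip}
|b|\le K,\qquad|b(z,\eta)-b(z',\eta')|\le K\big(|z-z'|\wedge1+\w(\eta,\eta')\big).
\end{equation}

To define the rate functions, fix $\gamma_0\in\calP(\calZ)$. Call $(Z,v)$ \emph{admissible} if, on some filtered probability space with a Wiener process $W$, the processes $Z$ and $v$ are progressively measurable and
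\[
dZ_t=v_t\,dt+\sigma\,dW_t,\qquad Z_0\sim\gamma_0,\qquad\bE\int_0^T|v_t|^2dt<\infty.
\]
For $Q\in\calP(\calS)$ set, with $\inf\emptyset=\infty$,
\begin{equation}\label{eq:J}
J(Q)=\inf\Big\{\frac1{2\sigma^2}\,\bE\int_0^T|v_t-b(Z_t,Q_t)|^2dt:(Z,v)\text{ admissible},\ Z\sim Q\Big\}.
\end{equation}
In terms of the control $u_t=(v_t-b(Z_t,Q_t))/\sigma$, the cost is $\frac12\bE\int_0^T|u_t|^2dt$. Thus $J$ is the control-type rate function of \cite{NN22}. It is written there with relaxed controls $\rho_t$, but the dynamics and the cost involve only the mean $u_t$ of $\rho_t$, and every $u$ arises from $\rho_t=\delta_{u_t}$.

Let $\calD$ be the space of real Schwartz functions on $\calZ$. For a tempered distribution $\zeta$ and $\mu\in\calP(\calZ)$, put
\[
\|\zeta\|_\mu^2=\sup\Big\{\frac{\ip{\zeta}{f}^2}{\ip{\mu}{|\nabla f|^2}}:f\in\calD,\ \ip{\mu}{|\nabla f|^2}\ne0\Big\}.
\]
If this is finite, then
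\begin{equation}\label{eq:CS}
|\ip{\zeta}{f}|\le\|\zeta\|_\mu\,\ip{\mu}{|\nabla f|^2}^{1/2}\qquad\text{for all }f\in\calD.
\end{equation}
(If $\ip{\mu}{|\nabla f|^2}=0$, test with $g+cf$, where $\ip{\mu}{|\nabla g|^2}\neq0$, and let $c\to\infty$.)

A flow $\theta\in C([0,T]:\calP(\calZ))$ is \emph{absolutely continuous} if there are tempered distributions $\dot\theta_s$ such that $\ip{\theta_t-\theta_0}{f}=\int_0^t\ip{\dot\theta_s}{f}\,ds$ for all $t$ and all $f\in\calD$. Let $A_\eta f=b(\cdot,\eta)\cdot\nabla f+\frac{\sigma^2}2\Delta f$ and define
\begin{equation}\label{eq:I}
I(\theta)=\frac1{2\sigma^2}\int_0^T\|\dot\theta_t-A^*_{\theta_t}\theta_t\|^2_{\theta_t}\,dt,\qquad\text{where }\frac1{2\sigma^2}=\frac\beta4.
\end{equation}
As usual, $I(\theta)=\infty$ unless $\theta$ is absolutely continuous and $\theta_0=\gamma_0$. Since $\calD$ is separable, $\dot\theta_t$ is unique for a.e.\ $t$ and the integrand is measurable.\footnote{The convention of \cite{DG87}, with compactly supported test functions, gives the same $I$. In either convention, finiteness of \eqref{eq:I} gives $|\ip{\dot\theta_t}{f}|\le c(t)\|f\|_{C^2_b}$ with $c\in L^2[0,T]$. This bound implies absolute continuity in both senses, and $C_c^\infty$ is dense in $\calD$.}

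\begin{theorem}[\cite{NN22}]\label{thm}
Suppose that Assumption \ref{ass} holds and that $\gamma^n_0\to\gamma_0$ weakly.
\begin{enumerate}
\item[(a)] The measures $\gamma^n$ satisfy the LDP on $\calP(\calS)$ with good rate function $J$.
\item[(b)] The flows $(\gamma^n_t)_{t\in[0,T]}$ satisfy the LDP on $C([0,T]:\calP(\calZ))$, in the topology of uniform convergence, with good rate function $I$.
\end{enumerate}
\end{theorem}

No moment or regularity condition is placed on $\gamma_0$. The proof compares the system with free Brownian particles. We write $J_0$ and $I_0$ for \eqref{eq:J} and \eqref{eq:I} with $b$ replaced by $0$, and $R$ for the law of $\xi+\sigma W$, where $\xi\sim\gamma_0$ is independent of $W$. The comparison uses the additive noise in (a) and the identity \eqref{eq:grad} in (b), so it does not cover the more general models of \cite{DG87,BDF12}.

\begin{proof}[Proof of Theorem \ref{thm}]
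Steps 1--3 prove (a), and Steps 4--5 prove (b).

\step{Step 1: Removing the interaction.}
\emph{There is a homeomorphism $\Phi$ of $\calP(\calS)$ such that}
\begin{equation}\label{eq:step1}
\Phi(\gamma^n)=\lambda^n:=\frac1n\sum_{i=1}^n\delta_{z^n_i+\sigma W^i}\qquad\text{and}\qquad J=J_0\circ\Phi.
\end{equation}

For $Q\in\calP(\calS)$ define
\[
F_Q(\omega)_t=\omega_t-\int_0^tb(\omega_s,Q_s)\,ds,\qquad\Phi(Q)=Q\circ F_Q^{-1}.
\]
By \eqref{eq:lip} and Picard iteration, $F_Q$ is a homeomorphism of $\calS$, and both $F_Q$ and its inverse are non-anticipating. The first identity in \eqref{eq:step1} is \eqref{eq:IPS}. The second holds because
\[
(Z,v)\mapsto\big(F_Q(Z),\,v-b(Z_\cdot,Q_\cdot)\big)
\]
is a bijection from the admissible pairs with path law $Q$ to those with path law $\Phi(Q)$.

Likewise, $(Z,Z')\mapsto(F_Q(Z),F_{Q'}(Z'))$ maps the couplings of $Q,Q'$ onto those of $\Phi(Q),\Phi(Q')$. Given a coupling, let $m(t)=\bE[\sup_{s\le t}|Z_s-Z'_s|\wedge1]$, and let $\bar m(t)$ be the same quantity for its image. Since $\w(Q_s,Q'_s)\le m(s)$, \eqref{eq:lip} gives
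\[
|m(t)-\bar m(t)|\le2K\int_0^tm(s)\,ds.
\]
Applying Gr\"onwall's inequality and minimising over couplings, we get
\[
e^{-2KT}\,\w(Q,Q')\le\w(\Phi(Q),\Phi(Q'))\le(1+2KT)\,\w(Q,Q').
\]
So $\Phi$ is a homeomorphism onto its range, which is complete and hence closed. The Lipschitz system \eqref{eq:IPS} can be solved with arbitrary continuous paths in place of $z^n_i+\sigma W^i$. The range therefore contains every empirical measure, and so is all of $\calP(\calS)$.

\step{Step 2: The free cost is an entropy.}
\emph{If $P_0=\gamma_0$, then $J_0(P)=H(P|R)$.} Otherwise $J_0(P)=\infty$ by definition.

Let $(Z,\sigma u)$ be admissible with $Z\sim P$, and suppose first that $\int_0^T|u|^2dt$ is bounded. By Girsanov's theorem, $W+\int_0^\cdot u\,dt$ is a Wiener process in the same filtration under
\[
d\tilde\bP=\exp\Big(-\int_0^Tu\cdot dW-\frac12\int_0^T|u|^2dt\Big)\,d\bP.
\]
The law of $Z_0$ is unchanged, so $Z\sim R$ under $\tilde\bP$. Hence
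\[
H(P|R)\le H(\bP|\tilde\bP)=\frac12\,\bE\int_0^T|u|^2dt.
\]
For general $u$, switch the control off when $\int_0^t|u|^2ds$ reaches $k$. The resulting processes converge a.s.\ to $Z$ as $k\to\infty$, and the bound persists by lower semicontinuity of $H(\cdot|R)$. Thus $H(P|R)\le J_0(P)$.

Conversely, suppose $H(P|R)<\infty$. Let $Z$ be the coordinate process on $\calS$ and put $B=(Z-Z_0)/\sigma$. By \eqref{eq:ent}, each $|B_t|$ is $P$-integrable. For a bounded adapted step process $h$, the variable $\exp(\int_0^Th\cdot dB-\frac12\int_0^T|h|^2dt)$ has $R$-mean one, so \eqref{eq:ent} gives
\[
\ell(h):=\bE_P\int_0^Th\cdot dB\le H(P|R)+\tfrac12\|h\|^2,
\]
where the norm is that of $L^2(P\otimes dt)$. Replacing $h$ by its real multiples yields $\ell(h)^2\le2H(P|R)\|h\|^2$. By the Riesz representation theorem there is a predictable $u$ with
\[
\tfrac12\|u\|^2\le H(P|R),\qquad\ell(h)=\bE_P\int_0^Th\cdot u\,dt\quad\text{for all such }h.
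\]
The last identity says that $B-\int_0^\cdot u\,dt$ is a $P$-martingale. Since $P\ll R$, it has the quadratic covariation of a Wiener process, so it is one by L\'evy's theorem. Thus $(Z,\sigma u)$ is admissible under $P$, and $J_0(P)\le H(P|R)$.

\step{Step 3: Matching the initial positions.}
\emph{The measures $\lambda^n$ satisfy the LDP with good rate function $J_0$.}

Goodness follows from Step 2, because $\{P:P_0=\gamma_0\}$ is closed. Let $\xi_1,\dots,\xi_n$ be i.i.d.\ with law $\gamma_0$, independent of the $W^i$. Let $\pi$ be the first permutation, in some fixed order, that minimises $\frac1n\sum_i(|z^n_i-\xi_{\pi(i)}|\wedge1)$. Call the minimum $D_n$, and set
\[
\tilde\lambda^n=\frac1n\sum_{i=1}^n\delta_{\xi_{\pi(i)}+\sigma W^i}.
\]
Given the $\xi_j$, the relabelled processes $W^{\pi^{-1}(j)}$ are still independent Wiener processes. So $\tilde\lambda^n$ is the empirical measure of an i.i.d.\ sample from $R$, and Sanov's theorem applies to it. Moreover,
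\begin{equation}\label{eq:match}
\w(\lambda^n,\tilde\lambda^n)\le D_n=\w(\gamma^n_0,\tilde\lambda^n_0).
\end{equation}
The variable $D_n$ is independent of $\lambda^n$, and it tends to $0$ in probability by the law of large numbers. Fix $r>0$ and take $n$ so large that $\w(\gamma^n_0,\gamma_0)<r$.

For the lower bound, let $P_0=\gamma_0$. If $\w(\tilde\lambda^n,P)<r$, then $\w(\tilde\lambda^n_0,\gamma_0)<r$, so \eqref{eq:match} gives $D_n<2r$ and $\w(\lambda^n,P)<3r$. Therefore
\[
\liminf_n\frac1n\log\bP\big(\w(\lambda^n,P)<3r\big)\ge-H(P|R)=-J_0(P).
\]

For the upper bound, let $\Gamma\subset\calP(\calS)$ be closed, and consider the closed set $\Gamma_r=\{P:\w(P,\Gamma)\le r,\ \w(P_0,\gamma_0)\le2r\}$. By independence and \eqref{eq:match},
\[
\bP(\lambda^n\in\Gamma)\,\bP(D_n\le r)\le\bP(\tilde\lambda^n\in\Gamma_r).
\]
Hence $\limsup_n\frac1n\log\bP(\lambda^n\in\Gamma)\le-\inf_{\Gamma_r}H(\cdot|R)$. As $r\downarrow0$, the sets $\Gamma_r$ decrease to $\Gamma\cap\{P:P_0=\gamma_0\}$. Since $H(\cdot|R)$ has compact sublevel sets, the infimum increases to $\inf_\Gamma J_0$.

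Part (a) now follows from \eqref{eq:step1} and the contraction principle applied to $\Phi^{-1}$.

\step{Step 4: The difference of the rate functions does not depend on $l$.}
\emph{If $Q$ is the path law of an admissible pair and $\theta_t=Q_t$, then}
\begin{equation}\label{eq:gap}
J(Q)-I(\theta)=J_0(Q)-I_0(\theta)\ge0,
\end{equation}
\emph{and all four terms are finite.}

Let $(Z,v)$ be admissible with $Z\sim Q$, and write $b_t=b(Z_t,\theta_t)$. By It\^o's formula, $\theta$ is absolutely continuous and, for a.e.\ $t$ and all $f\in\calD$,
\[
\ip{\dot\theta_t-\tfrac{\sigma^2}2\Delta\theta_t}{f}=\bE[v_t\cdot\nabla f(Z_t)].
\]
Let $\Pi_t$ be the orthogonal projection of $L^2(\bP;\calZ)$ onto the closure of the subspace $\{\nabla f(Z_t):f\in\calD\}$. By the definition of $\|\cdot\|_{\theta_t}$,
\[
\|\dot\theta_t-\tfrac{\sigma^2}2\Delta\theta_t\|_{\theta_t}^2=\bE|\Pi_tv_t|^2,\qquad\|\dot\theta_t-A^*_{\theta_t}\theta_t\|_{\theta_t}^2=\bE|\Pi_t(v_t-b_t)|^2.
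\]
By \eqref{eq:grad}, $b_t=\nabla U_{\theta_t}(Z_t)$, where $U_{\theta_t}$ is bounded and has a bounded continuous gradient. Mollifying and cutting off $U_{\theta_t}$ gives functions in $\calD$ whose gradients converge boundedly and pointwise to $\nabla U_{\theta_t}$. Hence $\Pi_tb_t=b_t$, and by Pythagoras' theorem
\[
\bE|v_t-b_t|^2-\bE|\Pi_t(v_t-b_t)|^2=\bE|v_t-\Pi_tv_t|^2=\bE|v_t|^2-\bE|\Pi_tv_t|^2.
\]
Integrate in $t$, divide by $2\sigma^2$ and take the infimum over $(Z,v)$ to obtain \eqref{eq:gap}.

\step{Step 5: Realising a flow in the free case.}
\emph{If $I_0(\theta)<\infty$, there is a $Q\in\calP(\calS)$ with $Q_t=\theta_t$ for all $t$ and $J_0(Q)\le I_0(\theta)$.}

Put $a(r)=\|\dot\theta_r-\frac{\sigma^2}2\Delta\theta_r\|_{\theta_r}$, and let $p_rf(z)=\bE f(z+\sigma W_r)$ be the heat semigroup. For $g\in\calD$ and $s\le r\le t$, let
\[
\phi_r=\log p_{t-r}e^g=\log\big(1+p_{t-r}(e^g-1)\big).
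\]
Since $e^g-1\in\calD$ and $p_{t-r}e^g\ge e^{\inf g}>0$, we have $\phi_r\in\calD$, and $\phi$ has bounded derivatives of all orders in $(r,z)$. The heat equation gives $\partial_r\phi_r=-\frac{\sigma^2}2(\Delta\phi_r+|\nabla\phi_r|^2)$.

Take a partition of $[s,t]$, and let $r^-$ and $r^+$ be the endpoints of the interval containing $r$. Telescoping gives
\[
\ip{\theta_t}{\phi_t}-\ip{\theta_s}{\phi_s}=\int_s^t\big(\ip{\dot\theta_r}{\phi_{r^-}}+\ip{\theta_{r^+}}{\partial_r\phi_r}\big)\,dr.
\]
By \eqref{eq:CS}, $|\ip{\dot\theta_r}{f}|\le a(r)\|\nabla f\|_\infty+\frac{\sigma^2}2\|\Delta f\|_\infty$. So, as the mesh tends to zero, dominated convergence lets us replace $r^\pm$ by $r$. Using \eqref{eq:CS} again, together with $ax-\frac{\sigma^2}2x^2\le\frac{a^2}{2\sigma^2}$, we obtain
\begin{equation}\label{eq:one}
\begin{split}
&\ip{\theta_t}{g}-\ip{\theta_s}{\log p_{t-s}e^g}\\
&\qquad=\int_s^t\Big(\ip{\dot\theta_r-\tfrac{\sigma^2}2\Delta\theta_r}{\phi_r}-\tfrac{\sigma^2}2\ip{\theta_r}{|\nabla\phi_r|^2}\Big)dr
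\le\int_s^t\frac{a(r)^2}{2\sigma^2}\,dr.
\end{split}
\end{equation}

Now take $0=t_0\le t_1\le\dots\le t_k\le T$ and $f_1,\dots,f_k\in\calD$. Define functions in $\calD$ by $\psi_k=0$ and $\psi_{j-1}=\log p_{t_j-t_{j-1}}e^{f_j+\psi_j}$. Summing \eqref{eq:one} over the intervals $[t_{j-1},t_j]$, with $g=f_j+\psi_j$, gives the first inequality in
\begin{equation}\label{eq:dual}
\sum_{j=1}^k\ip{\theta_{t_j}}{f_j}-I_0(\theta)\le\ip{\gamma_0}{\psi_0}\le\log\ip{\gamma_0}{e^{\psi_0}}=\log\bE_R\exp\sum_{j=1}^kf_j(\omega_{t_j}).
\end{equation}
The second inequality is Jensen's, and the equality is the Markov property.

We obtain $Q$ as a limit of exponential tilts of $R$. Enumerate as $(t_j,f_j)_{j\ge1}$ all pairs consisting of a rational time in $[0,T]$ and a member of a fixed countable dense subset of $\calD$. Put
\[
G_j(\omega)=f_j(\omega_{t_j})-\ip{\theta_{t_j}}{f_j},\qquad\Lambda_k(c)=\log\bE_R\exp\sum_{j=1}^kc_jG_j,\quad c\in\bR^k.
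\]
After ordering the times, \eqref{eq:dual} shows that $\Lambda_k\ge-I_0(\theta)$. The smooth function $\Lambda_k(c)+|c|^2/(2k)$ therefore has a minimiser $c^k$, and comparison with $c=0$ gives $|c^k|^2\le2kI_0(\theta)$. Define
\[
dQ^k=\exp\Big(\sum_{j=1}^kc^k_jG_j-\Lambda_k(c^k)\Big)\,dR.
\]
The first-order condition at $c^k$ reads $\bE_{Q^k}G_j=-c^k_j/k$ for $j\le k$. Consequently,
\[
|\bE_{Q^k}G_j|\le\sqrt{2I_0(\theta)/k},\qquad H(Q^k|R)=-\frac{|c^k|^2}k-\Lambda_k(c^k)\le I_0(\theta).
\]
As $H(\cdot|R)$ has compact sublevel sets, $(Q^k)$ has a limit point $Q$ with $H(Q|R)\le I_0(\theta)$. Each $G_j$ is bounded and continuous, so $\bE_QG_j=0$. Thus $Q_t=\theta_t$ for rational $t$, and for all $t$ by continuity. In particular $Q_0=\gamma_0$, and Step 2 gives $J_0(Q)\le I_0(\theta)$.

\step{Conclusion.}
The map $Q\mapsto(Q_t)_{t\in[0,T]}$ is continuous, because $\sup_t\w(Q_t,Q'_t)\le\w(Q,Q')$. By (a) and the contraction principle, (b) follows once we show that
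\begin{equation}\label{eq:contr}
\inf\{J(Q):Q_t=\theta_t\text{ for all }t\}=I(\theta).
\end{equation}
Step 4 shows that the left side is at least $I(\theta)$. For the reverse inequality, suppose $I(\theta)<\infty$. The functional $f\mapsto\ip{\theta_t}{b(\cdot,\theta_t)\cdot\nabla f}$ has $\|\cdot\|_{\theta_t}$-norm at most $K$, so $I_0(\theta)<\infty$ too. Step 5 provides a $Q$ with marginals $\theta$ and $J_0(Q)\le I_0(\theta)$. By \eqref{eq:gap}, $J(Q)\le I(\theta)$.
\end{proof}

In the algorithm of \cite{DEJ20}, the initial positions are sampled independently from $\gamma_0$. Then $\gamma^n_0\to\gamma_0$ almost surely, and Theorem \ref{thm} holds conditionally on almost every sample. Without conditioning, the sample can itself deviate, and this adds a term to the rate functions. Write $J^\eta$, $I^\eta$ and $R^\eta$ for $J$, $I$ and $R$ with $\gamma_0$ replaced by $\eta$.

\begin{corollary}\label{cor:iid}
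Suppose that Assumption \ref{ass} holds and that the initial positions are i.i.d.\ with law $\gamma_0$, independent of the noise. Then the two LDPs of Theorem \ref{thm} hold with the good rate functions
\[
Q\mapsto H(Q_0|\gamma_0)+J^{Q_0}(Q)\qquad\text{and}\qquad\theta\mapsto H(\theta_0|\gamma_0)+I^{\theta_0}(\theta).
\]
\end{corollary}

\begin{proof}
Sanov's theorem now applies directly to $\Phi(\gamma^n)$, so $\gamma^n$ has the good rate function $H(\Phi(Q)|R)$. Since $\Phi(Q)_0=Q_0$, the chain rule for relative entropy \cite{DE97} gives
\[
H(\Phi(Q)|R)=H(Q_0|\gamma_0)+H(\Phi(Q)|R^{Q_0}).
\]
The last term is $J^{Q_0}(Q)$ by Steps 1 and 2. The second LDP follows from the contraction principle and \eqref{eq:contr}, applied with initial law $\theta_0$.
\end{proof}

\end{document}
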